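# A SHORT PROOF OF THE COMPARISON BETWEEN DEFLATION AND BALANCING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the comparison of deflation and the balancing preconditioner due to Nabben and Vuik. The system matrix and the one-level preconditioner are symmetric positive definite, the coarse space is any nonzero proper subspace, and all computations are exact. In one suitable basis both preconditioned matrices are block triangular and share a diagonal block. This shows at once that their spectra agree, except that the zeros of deflation become ones under balancing, and it yields the inequality between the condition numbers. We then identify deflated conjugate gradients with balancing started from a corrected vector. For a common starting vector, the squared A-norm errors of the two methods are therefore minima of expressions that differ by one nonnegative term, so deflation never has the larger error. The only result we quote is the minimization property of conjugate gradients for positive definite systems.

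**Key words.** deflation, balancing, coarse space, preconditioners, conjugate gradients

**AMS subject classifications.** 65F08, 65F10, 65N22

## 1. Introduction.

Large sparse linear systems

$$Ax=b,\qquad A\in\mathbb R^{n\times n}\ \text{symmetric positive definite},$$

are commonly solved by the preconditioned conjugate gradient method (PCG). A symmetric positive definite preconditioner $M$ often leaves some error components that decay slowly. These can be treated by an exact solve on a coarse space, and deflation and balancing are two ways of doing so.

Let $Z\in\mathbb R^{n\times r}$ have rank $r$, where $1\le r<n$. Its range $\operatorname{Im}Z$ is the coarse space. Put

$$Q=Z(Z^TAZ)^{-1}Z^T,\qquad P_D=I-AQ. \tag{1.1}$$

The deflation method, which goes back to Nicolaides [8] and Dostál [2], applies PCG with preconditioner $M^{-1}$ to the singular system $P_DA\tilde x=P_Db$. From the iterates $\tilde x_k$ it forms the approximations

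$$x_{k,D}=Qb+P_D^T\tilde x_k. \tag{1.2}$$

The balancing method of Mandel [6] applies PCG to $Ax=b$ with the preconditioner

$$P_B=P_D^TM^{-1}P_D+Q. \tag{1.3}$$

Its iterates are denoted by $x_{k,B}$.

Nabben and Vuik [7] established the following comparison for all such $A$, $M$, and $Z$, in exact arithmetic.

- **(a)** The spectrum of $P_BA$ arises from that of $M^{-1}P_DA$ by changing its $r$ zeros into ones [7, Theorem 2.8].
- **(b)** The effective condition number of $M^{-1}P_DA$, that is, the ratio of its extreme positive eigenvalues, is at most the condition number of $P_BA$ [7, Theorem 2.7].
- **(c)** If $\tilde x_0=0$ and $x_{0,B}=Qb$, the two methods have the same approximations, residuals, and PCG coefficients [7, Theorems 3.5 and 3.7].
- **(d)** If $\tilde x_0=x_{0,B}=0$, then $\|x-x_{k,D}\|_A\le\|x-x_{k,B}\|_A$ for all $k$ [7, Theorem 3.4].

In [7] these statements are proved by separate arguments. Statement (a) is obtained by transferring eigenvectors from one matrix to the other, and (b) from matrix square roots and eigenvalue perturbation inequalities. The proof of (d) needs an explicit description of both Krylov spaces, an optimality lemma for the singular system, and an orthogonal splitting of the error. Statement (c) is treated last. The comparison was later extended to nonsymmetric matrices by Erlangga and Nabben [3] and to a larger family of two-level methods by Tang, Nabben, Vuik, and Erlangga [12]. A general framework for deflated Krylov methods is given by Gaul, Gutknecht, Liesen, and Nabben [4].

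Here we derive (a)–(d) with two simplifications. First, we write both preconditioned matrices in the same $A$-orthonormal basis, after which (a) and (b) can be read off. Second, we prove (c) before (d). Then (d) compares two runs of a single positive definite method, and it reduces to dropping a nonnegative term. No eigenvectors, perturbation inequalities, explicit Krylov spaces, or theory of singular PCG are needed.

The ingredients are known, and our contribution is their arrangement into a shorter proof. The $A$-orthogonal splitting along the coarse space is standard in domain decomposition; see Toselli and Widlund [13, Chapter 2] and Spillane [11]. The closest precedent for our basis is the work of Gratton, Sartenaer, and Tshimanga [5], who use an $A$-conjugate basis to find the spectrum for preconditioners of the form (1.3). The interpretation of deflation as PCG from a corrected starting vector occurs in [10, 12, 13]. Our induction for (c) is a condensed form of the one in [7]. No result from these works is assumed below.

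Section 2 contains the proofs of (a) and (b). Section 3 contains those of (c) and (d), for general starting vectors, followed by two by-products. Section 4 gives a small example.

## 2. Comparing the spectra.

We introduce the basis in section 2.1 and read off the eigenvalues in section 2.2. Throughout the paper $A$, $M$, and $Z$ are as in section 1, and the arithmetic is exact.

### 2.1. Notation and a preliminary result.

We write $(y,z)=y^Tz$ and $\|y\|_A^2=(Ay,y)$. Real eigenvalues $\lambda_i$ are listed in increasing order with algebraic multiplicity. Set $\Pi=P_D^T=I-QA$. Then $P_DA=A-AQA=A\Pi$, and hence

$$M^{-1}P_DA=(M^{-1}A)\Pi,\qquad P_BA=\Pi(M^{-1}A)\Pi+(I-\Pi). \tag{2.1}$$

By the Gram–Schmidt process, choose an $A$-orthonormal basis $v_1,\dots,v_n$ of $\mathbb R^n$ whose first $r$ vectors span $\operatorname{Im}Z$. The matrix $V=(v_1,\dots,v_n)$ satisfies $V^{-1}=V^TA$. We denote matrices and vectors in this basis by $[X]=V^{-1}XV$ and $[y]=V^{-1}y$, so that $\|y\|_A=\|[y]\|_2$. Partition

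$$[M^{-1}A]=(AV)^TM^{-1}(AV)=\begin{pmatrix}F&G\\G^T&S\end{pmatrix},\qquad F\in\mathbb R^{r\times r}.$$

This matrix is symmetric positive definite, and therefore so is $S$.

**LEMMA 2.1.** *In this basis,*

$$[\Pi]=\begin{pmatrix}0&0\\0&I\end{pmatrix},\qquad [M^{-1}P_DA]=\begin{pmatrix}0&G\\0&S\end{pmatrix},\qquad [P_BA]=\begin{pmatrix}I&0\\0&S\end{pmatrix}. \tag{2.2}$$

*Proof.* Since $QAZ=Z$, we have $\Pi v_i=0$ for $i\le r$. For $i>r$ we have $Z^TAv_i=0$, so $\Pi v_i=v_i$. This is the first formula. Inserting it into (2.1) gives the other two. ∎

In particular, $P_D^2=P_D$, and $P_B=V\operatorname{diag}(I,S)V^T$ is symmetric positive definite.

### 2.2. Eigenvalues and condition numbers.

Statements (a) and (b) are now immediate.

**THEOREM 2.2.** *There are numbers $0<\mu_{r+1}\le\dots\le\mu_n$ such that, counting multiplicities,*

$$\operatorname{spectrum}(M^{-1}P_DA)=\{0,\dots,0,\mu_{r+1},\dots,\mu_n\},$$

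$$\operatorname{spectrum}(P_BA)=\{1,\dots,1,\mu_{r+1},\dots,\mu_n\}.$$

*Consequently, $\lambda_n(M^{-1}P_DA)\le\lambda_n(P_BA)$, $\lambda_{r+1}(M^{-1}P_DA)\ge\lambda_1(P_BA)$, and*

$$\kappa_{\rm eff}(M^{-1}P_DA)=\frac{\mu_n}{\mu_{r+1}}\le\frac{\max\{1,\mu_n\}}{\min\{1,\mu_{r+1}\}}=\kappa(P_BA). \tag{2.3}$$

*Proof.* The matrices in (2.2) are block triangular. Take the $\mu_i$ to be the eigenvalues of $S$. ∎

## 3. Comparing the iterates and the errors.

For a system $Ky=f$, a preconditioner $C$, and a starting vector $y_0$, PCG sets $r_0=f-Ky_0$ and $p_0=z_0=Cr_0$. As long as $r_j\ne0$, it computes

$$\begin{aligned}
\alpha_j&=\frac{(r_j,z_j)}{(Kp_j,p_j)},& y_{j+1}&=y_j+\alpha_jp_j,& r_{j+1}&=r_j-\alpha_jKp_j,\\
z_{j+1}&=Cr_{j+1},& \beta_j&=\frac{(r_{j+1},z_{j+1})}{(r_j,z_j)},& p_{j+1}&=z_{j+1}+\beta_jp_j.
\end{aligned}$$

Once the residual vanishes, the iterates are kept constant. Deflation is the case $(K,f,C)=(P_DA,P_Db,M^{-1})$, and balancing is the case $(K,f,C)=(A,b,P_B)$. We distinguish their quantities by the subscripts $D$ and $B$.

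We use one textbook fact [9, sections 6.11 and 9.2]. *If $K$ and $C$ are symmetric positive definite, then no denominator in PCG vanishes, and*

$$\|y-y_k\|_K=\min_{q\in\mathcal P_k}\|q(CK)(y-y_0)\|_K, \tag{3.1}$$

*where $\mathcal P_k$ is the set of real polynomials of degree at most $k$ with $q(0)=1$.* We apply this fact only to balancing.

The next theorem gives (c) when $\tilde x_0=0$.

**THEOREM 3.1.** *Start deflation at any $\tilde x_0$, and start balancing at $x_{0,B}=Qb+\Pi\tilde x_0$. Then deflation does not break down, both methods stop at the same step, and until then*

$$x_{j,B}=x_{j,D},\qquad r_{j,B}=r_{j,D},\qquad z_{j,B}=\Pi z_{j,D},\qquad p_{j,B}=\Pi p_{j,D}. \tag{3.2}$$

*The coefficients $\alpha_j$ and $\beta_j$ have the same numerators and denominators in both methods.*

*Proof.* By its recurrence, every deflation residual lies in $\operatorname{Im}P_D$. For $w\in\operatorname{Im}P_D$ we have $P_Dw=w$, and hence $Qw=0$ by (1.1). Thus, for all $z$ and $p$,

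$$P_Bw=\Pi M^{-1}w,\qquad (w,\Pi z)=(w,z),\qquad A\Pi p=P_DAp. \tag{3.3}$$

Since $r_{0,B}=b-AQb-A\Pi\tilde x_0=P_Db-P_DA\tilde x_0=r_{0,D}$, the first identity in (3.3) gives (3.2) for $j=0$.

Suppose that (3.2) holds for $j$ and that $r_{j,B}\neq0$. The second identity, with $w=r_{j,D}$, shows that the numerators of $\alpha_j$ agree. The second and third, with $w=P_DAp_{j,D}$, show that the denominators agree. Both quantities are nonzero because balancing does not break down. Now (1.2) gives $x_{j+1,B}=x_{j+1,D}$, and the third identity gives $r_{j+1,B}=r_{j+1,D}$. The first then gives $z_{j+1,B}=\Pi z_{j+1,D}$, and the second shows that the numerators and denominators of $\beta_j$ agree. Hence $p_{j+1,B}=\Pi p_{j+1,D}$. ∎

We turn to (d), which is the case $x_0=0$ of the following theorem.

**THEOREM 3.2.** *If both methods start at the same vector $\tilde x_0=x_{0,B}=x_0$, then*

$$\|x-x_{k,D}\|_A\le\|x-x_{k,B}\|_A\qquad\text{for all }k\ge0.$$

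*Proof.* Write $[x-x_0]=\binom{u}{w}$ with $u\in\mathbb R^r$. By Theorem 3.1, the vectors $x_{k,D}$ are the iterates of a balancing run with initial error $x-QAx-\Pi x_0=\Pi(x-x_0)$. This error has coordinates $\binom{0}{w}$. Applying (3.1) and (2.2) to the two balancing runs gives

$$\|x-x_{k,D}\|_A^2=\min_{q\in\mathcal P_k}\|q(S)w\|_2^2\le\min_{q\in\mathcal P_k}\Big(q(1)^2\|u\|_2^2+\|q(S)w\|_2^2\Big)=\|x-x_{k,B}\|_A^2. \tag{3.4}$$

∎

This completes the proof of (a)–(d). We add two consequences that take no further preparation.

The first limits the advantage of deflation. Bounds involving one additional iteration are given by Diouane, Gürol, Mouhtal, and Orban [1] for spectral preconditioners built from eigenvectors of a nearby matrix. Here $Z$ is arbitrary, and we use the classical device of placing a root of the polynomial at an unwanted eigenvalue.

**COROLLARY 3.3.** *Let $\rho=\max_{i>r}|1-\mu_i|$. For a common starting vector and all $k\ge0$,*

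$$\|x-x_{k+1,B}\|_A\le\rho\,\|x-x_{k,D}\|_A.$$

*In particular, if $\mu_n\le2$, balancing is at most one iteration behind deflation.*

*Proof.* Let $q$ attain the first minimum in (3.4). The polynomial $(1-t)q(t)$ belongs to $\mathcal P_{k+1}$ and vanishes at $t=1$. Using it in the second minimum, with $k+1$ in place of $k$, gives

$$\|x-x_{k+1,B}\|_A\le\|(I-S)q(S)w\|_2\le\rho\,\|q(S)w\|_2.\qquad ∎$$

The second consequence is the statement on condition numbers in [7, Theorem 3.8].

**COROLLARY 3.4.** *Let $P_{B_1}$ and $P_{B_2}$ be built from the same $A$ and $M$ and from nonzero proper coarse spaces $\operatorname{Im}Z_1\subseteq\operatorname{Im}Z_2$. Then $\kappa(P_{B_2}A)\le\kappa(P_{B_1}A)$.*

*Proof.* Choose $V$ so that each of the two spaces is spanned by leading columns of $V$. Then the block $S_2$ belonging to $Z_2$ is a principal submatrix of the block $S_1$ belonging to $Z_1$. Its Rayleigh quotients, and hence its eigenvalues, lie between the extreme eigenvalues of $S_1$. Now use (2.3). ∎

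## 4. An example.

Let $n=2$, $A=I$, $Z=(1,0)^T$, and $M^{-1}=\gamma I$ with $\gamma>0$ and $\gamma\ne1$. Then $S=(\gamma)$, so

$$\kappa_{\rm eff}(M^{-1}P_DA)=1<\max\{\gamma,1/\gamma\}=\kappa(P_BA).$$

Take $x-x_0=(u,1)^T$ with $u>0$. By (3.4), the deflation error is $1$ at step $0$ and vanishes at step $1$, whereas

$$\|x-x_{1,B}\|_A^2=\min_{\alpha}\big(u^2(1-\alpha)^2+(1-\alpha\gamma)^2\big)=\frac{u^2(1-\gamma)^2}{u^2+\gamma^2}>0.$$

Thus the inequalities (2.3) and (3.4) can be strict. As $u\to\infty$, the balancing error tends to $|1-\gamma|=\rho$. So the constant in Corollary 3.3 cannot be lowered in general.

## 5. Conclusions.

For symmetric positive definite $A$ and $M$ and in exact arithmetic, the comparison of Nabben and Vuik follows from the block forms (2.2) and the identities (3.3). On the $A$-orthogonal complement of the coarse space, both methods are governed by the same matrix $S$. Deflation removes the coarse part of the error before iterating, while balancing keeps it and assigns it the eigenvalue one. This single difference produces both the changed eigenvalues in Theorem 2.2 and the extra term in (3.4).
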